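\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\tG}{\widetilde{\Gamma}}
\DeclareMathOperator{\var}{var}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Covariate Adaptive Randomization with Heavy Tails: An Exact Condition for Balance Without Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariate adaptive randomization has two goals.
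The imbalance of the specified features $X$ should stay bounded in probability, and the imbalance of every square-integrable additional covariate should be asymptotically normal around zero.
Fang and Ma met both goals, at any target ratio, for sub-exponential features with a spread-out distribution.
We determine exactly when they can be met.
A suitable sequential procedure exists if and only if
$\E\min\{|u^TX|,(u^TX)^2\}\le C_0\,\E\min\{1,(u^TX)^2\}$ for some $C_0$ and all $\|u\|\le1$.
This condition admits infinite variance, including power tails of every index above one, but it fails for some distributions with all moments below two.
When it fails, every procedure with bounded imbalance loses the root-$n$ rate for some additional covariate.
When it holds, one explicit procedure meets both goals without knowing the distribution, and its asymptotic variance is the smallest possible.
\end{abstract}
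\textbf{Keywords:} Covariate Adaptive Randomization, Shift Problem, Heavy Tails, Necessary and Sufficient Condition, Non-Markovian

\section{Introduction}

A comparison of two treatments is more credible and more precise when the groups have similar baseline covariates.
Covariate adaptive randomization (CAR) pursues this similarity while units arrive one at a time.
The classical procedures handle discrete covariates (\cite{PS,HH}), and later ones balance a general feature vector $X$ (\cite{MLZH}).
If $T_i$ is the treatment indicator and $\rho$ the target ratio, the aim is to keep $\Lambda_n=\sum_{i\le n}(T_i-\rho)X_i$ bounded in probability.

Balancing $X$ can harm other covariates.
Liu, Hu and Ma (\cite{LHM}) found that for $\rho\ne1/2$ the imbalance $\sum_{i\le n}(T_i-\rho)Y_i$ of an additional covariate $Y$ may grow linearly, which is called the shift problem.
Fang and Ma (\cite[Corollaries 5.1 and 5.2]{FM}) constructed a procedure for which
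\begin{equation}\label{eq_goal}
\Lambda_n=O_P(1)\quad\text{and}\quad
\frac1{\sqrt n}\sum_{i=1}^n(T_i-\rho)Y_i\xrightarrow{d}\mathcal N(0,\sigma^2(Y))
\quad\text{whenever }\E Y^2<\infty .
\end{equation}
They assume that $X$ is sub-exponential and spread out, and that a certain moment matrix is nonsingular.

Other recent work concentrates on the limiting variance.
Zhang (\cite{Z}) obtains $\rho(1-\rho)$ times the mean squared residual of $Y$ after linear projection on $X$.
That result assumes at least four moments of $X$, and its bound on $\Lambda_n$ grows polynomially.
Tao and Zhang (\cite{TZ}) obtain the same variance with $\Lambda_n=O_P(1)$ for the margins of discrete covariates.
Fang and Ma (\cite{CBARA}) allow response-adaptive targets and derive an explicit variance.
To our knowledge, earlier work neither proves \eqref{eq_goal} for features of infinite variance nor gives a necessary condition for it.
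Infinite variance arises easily, because feature maps often contain powers of the covariates.

Our main result, Theorem \ref{thm_main}, states that \eqref{eq_goal} is attainable if and only if
\[
\E\min\{|u^TX|,(u^TX)^2\}\le C_0\,\E\min\{1,(u^TX)^2\}\qquad\text{for some $C_0$ and all }\|u\|\le1 ,
\]
and that a single procedure attains it for every such distribution.
The inequality replaces all three assumptions of \cite{FM}, and it cannot be weakened.

Subsection \ref{subsec_bounded} treats boundedness alone.
It gives a tail bound under negative feedback that needs only a first moment, and shows that no procedure can do without that moment.
Subsection \ref{subsec_necessary} shows that the displayed inequality is necessary for \eqref{eq_goal}.
This holds at every target ratio, including $1/2$, and for procedures that know the distribution or make deterministic assignments.

Section \ref{sec_procedure} gives the construction.
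The procedure offsets a large observation at once, using ordinary units.
It then transfers the correction to larger and rarer units, through $O(\log\log n)$ scales estimated from the data.
Its limiting variance is $\rho(1-\rho)\E\var(Y\mid W)$, where $W$ is the full baseline covariate.
This corresponds to the efficiency bound of Hahn (\cite{Hahn}), which also applies to covariate-based designs (\cite{Arm}) and is attained by fine stratification when covariates are available in advance (\cite{BLST}).

Section \ref{sec_discussion} discusses the limits of these results.
The proofs are in the appendices.

\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\I$ for an indicator.
For a measure $\Gamma$, put $\Gamma[f]=\int f\,d\Gamma$ and $\|f\|_2=\Gamma[f^2]^{1/2}$.
If $f$ is random, only its argument is integrated.
The projection onto the unit ball, in any dimension, is
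\[
s(z)=z/\max\{1,\|z\|\}.
\]

\section{Framework of the Randomization Procedure}

\subsection{Setting}

The units are i.i.d.
Unit $i$ has a baseline covariate $W_i\in\R^{d_0}$ with distribution $\Gamma$, and features $X_i=\phi(W_i)\in\R^d$, where $\phi$ is measurable.
An additional covariate $Y_i$ is any fixed real measurable function of unit $i$, whether observed or not.
Fix $\rho\in(0,1)$.

A \emph{procedure} sets $T_n=\I(U_n\le g_n)$.
Here the $U_n$ are independent uniform variables on $[0,1]$, independent of the units, and $g_n\in[0,1]$ is a measurable function of $W_1,\dots,W_n,T_1,\dots,T_{n-1}$.
Let $\F_n$ be generated by the first $n$ units and $U_1,\dots,U_n$.
Define
\[
\Lambda_n(Y)=\sum_{i=1}^n(T_i-\rho)Y_i,\qquad \Lambda_n=\sum_{i=1}^n(T_i-\rho)X_i ,
\]
and write $\Lambda_n(f)$ when $Y=f(W)$.

\subsection{Boundedness under a First Moment}\label{subsec_bounded}

The first theorem is a drift bound in the tradition of \cite{PR} and \cite[Theorem 2.1]{FM}.
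We apply it at many scales at once, so its explicit constant matters.

\begin{theorem}\label{thm_drift}
Let $(r_n)_{n\ge0}$ be a sequence in a Euclidean space, adapted to a filtration $(\F_n)$, with $r_0$ deterministic.
Let $\zeta_n$ be $\F_n$-measurable, independent of $\F_{n-1}$, and distributed as an integrable variable $\zeta\ge0$.
Suppose that $\|r_n-r_{n-1}\|\le\zeta_n$ and that, for some $b\in(0,1]$,
\[
r_{n-1}^T\,\E[r_n-r_{n-1}\mid\F_{n-1}]\le-b\|r_{n-1}\|\qquad\text{on }\{\|r_{n-1}\|\ge1\}.
\]
Then for every $x\ge\max\{1,\|r_0\|\}$,
\[
\sup_nP(\|r_n\|>3x)\le\frac{128}{b}\,\E\min\{\zeta,\zeta^2/x\}.
\]
\end{theorem}

\begin{theorem}\label{thm_first}
If $\Lambda_n=O_P(1)$ under some procedure, then $\E\|X\|<\infty$.
\end{theorem}

\section{The Shift Problem under Heavy Tails}

\subsection{A Necessary Tail Condition}\label{subsec_necessary}

Put $Q(u)=\E\min\{1,(u^TX)^2\}$.

\begin{condition}\label{cond}
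There is a constant $C_0\ge1$ such that
\begin{equation}\label{eq_cond}
\E\min\{|u^TX|,(u^TX)^2\}\le C_0\,Q(u)\qquad\text{for all }\|u\|\le1 .
\end{equation}
\end{condition}

For $d=1$ the condition reads $t\,\E[|X|\I(|X|>t)]=O(\E\min\{X^2,t^2\})$ as $t\to\infty$.
It resembles Feller's condition for stochastic compactness of sums (\cite{Feller}; see \cite{Griffin} for vectors), which has the smaller quantity $t^2P(|X|>t)$ on the left.

\begin{theorem}\label{thm_necessary}
Suppose that under some procedure $\Lambda_n=O_P(1)$, and $\Lambda_n(Y)=O_P(\sqrt n)$ for every square-integrable $Y$ that is a function of $X$.
Then Condition \ref{cond} holds.
\end{theorem}

The function $Q$ is continuous, and $Q(tu)\ge t^2Q(u)$ for $0\le t\le1$.
By compactness there is $c_0>0$ such that
\begin{equation}\label{eq_Qlower}
Q(u)\ge c_0\|u\|^2\qquad\text{for all $u$ in the span of the support of $X$ with }\|u\|\le1 .
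\end{equation}
Hence Condition \ref{cond} holds whenever $\E\|X\|^2<\infty$.
The following examples show what happens beyond that case.

\begin{example}[Power tails]
Let $a\in(1,2]$ and $c_1,c_2>0$.
Suppose $c_1t^{-a}\le P(|v^TX|>t)\le c_2t^{-a}$ for all unit vectors $v$ and all $t\ge1$, as for a multivariate $t$ distribution with $a$ degrees of freedom.
Then $\E[|v^TX|\I(|v^TX|>t)]\le Ct\,P(|v^TX|>t)$, which gives \eqref{eq_cond} at $u=v/t$.
The variance is infinite in every direction.
\end{example}

\begin{example}[Balancing moments]
Let $W$ have a $t$ distribution with $a$ degrees of freedom, and let $X=(1,W,\dots,W^r)^T$ with $r\ge1$.
The variance is finite only for $a>2r$, whereas Condition \ref{cond} holds exactly when $a>r$.

For $a\le r$ the left side of \eqref{eq_cond} can be infinite.
Let $a>r$ and $\pi(w)=\sum_ju_jw^j$.
Constant $\pi$ is trivial, and the case $\sum_j|u_j|\ge1$ follows from \eqref{eq_Qlower}.
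Otherwise choose $t>1$ with $\sum_j|u_j|t^j=1$.
On $\{|W|\le t\}$ the two integrands in \eqref{eq_cond} agree.
The complement contributes at most $\E[(|W|/t)^r\I(|W|>t)]\le Ct^{-a}$ to the left side.
Finally, $Q(u)\ge ct^{-a}\int_1^2\min\{1,\pi(ty)^2\}\,dy\ge c't^{-a}$, because $\pi(t\,\cdot)$ lies in a fixed compact set of nonzero polynomials.
\end{example}

\begin{example}[No weaker moment assumption suffices]
Let $\varphi\ge0$ satisfy $\varphi(x)=o(x^2)$ as $x\to\infty$.
Choose $x_1\ge1$ and $x_{j+1}\ge(j+1)x_j$ so that $\varphi(x_j)\le2^{-j}x_j^2/j!$.
Let $P(X=x_j)=\pi_j=c\,j!/x_j^2$, where $c$ normalizes the sum.
Then $\E\varphi(X)<\infty$.
At $u=\sqrt j/x_j$ the left side of \eqref{eq_cond} is at least $\sqrt j\,\pi_j$, while
\[
Q(u)\le\sum_{i\ge j}\pi_i+cu^2\sum_{i<j}i!\le4\pi_j .
\]
So no procedure attains \eqref{eq_goal}.
With $\varphi(x)=x^2/\log(e+x)$, this $X$ has all moments of order below two.
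\end{example}

\subsection{A Lower Bound for the Variance}

For a square-integrable additional covariate, define
\[
\sigma_Y^2=\rho(1-\rho)\,\E\var(Y\mid W).
\]
The next statement is an elementary counterpart of the efficiency bounds in \cite{Hahn,Arm}.

\begin{theorem}\label{thm_variance}
Suppose that a procedure satisfies $\Lambda_n(f)=o_P(n)$ for all $f\in L^1(\Gamma)$.
If $\E Y^2<\infty$, then every subsequential limit distribution of $\Lambda_n(Y)/\sqrt n$ is the convolution of $\mathcal N(0,\sigma_Y^2)$ with a probability distribution.
\end{theorem}

\section{A Randomization Procedure for All Attainable Cases}\label{sec_procedure}

\subsection{Form of the Allocation Function}

We begin with an informal motivation, which the proofs do not use.
Suppose $X$ has tail index $a\in(1,2)$.
The largest of $n$ observations has size about $n^{1/a}$.
If the allocation probability is always adjusted along fixed bounded functions, as in \cite{FM}, offsetting this observation takes a total adjustment of order $n^{1/a}$.
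A covariate correlated with those functions then inherits an imbalance much larger than $\sqrt n$.
Large observations should therefore be offset by other large observations, but these arrive too rarely to keep $\Lambda_n$ bounded.

We use a sum of several adjustments, which we call channels.
Each has the normalized inner product form introduced in \cite[equation (3.1)]{CBARA}.
Channel $0$ reacts quickly and keeps $\Lambda_n$ bounded.
Channels $K,K-1,\dots,1$ act on increasingly large observations.
Each of them responds to the imbalance that would remain if the estimated effect of the faster channels were removed.
It thus takes over their correction, and they reverse their earlier adjustments.
Passing work from a fast input to a slow one is known in engineering as mid-ranging control (\cite{AI}).
A last channel $S$ balances slowly refining strata and reduces the variance to $\sigma_Y^2$.

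\subsection{Multiscale Randomization Procedure}\label{subsec_definition}

Fix $p$ with $0<3p<\min\{\rho,1-\rho\}$.
Fix nested finite Borel partitions $\mathcal P_m$ of $\R^{d_0}$ that generate the Borel sets and satisfy $|\mathcal P_m|=o(m)$.
For instance, take the dyadic cubes of side $2^{-j}$ in $[-j,j)^{d_0}$ and the complement of their union, with $j$ increasing slowly in $m$.
For real $\tau\ge1$, put
\[
V(\tau)=I_d+\sum_{i\le\tau}X_iX_i^T,\qquad A(\tau)=V(\tau)^{-1/2}.
\]

The first $16$ units are treated with probability $\rho$.
For $m\ge4$ and $N=2^m$, stage $m$ consists of the units $N<n\le2N$.
We suppress $m$ in the notation.
Set
\[
K=\lfloor\log_2m\rfloor,\qquad \ell_k=N^{2^{k-K-1}},\qquad \tau_k=N/\ell_k,\qquad A_k=A(\tau_k)\qquad(1\le k\le K).
\]
These scales satisfy
\begin{equation}\label{eq_scales}
2\le\ell_1<4,\qquad \ell_k=\ell_{k-1}^2,\qquad \ell_K=\tau_K=\sqrt N,\qquad 2^k\le2\log_2\ell_k .
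\end{equation}
Call a cell of $\mathcal P_m$ active if it contains one of $W_1,\dots,W_m$.
Let $\chi(w)$ be the vector of indicators of the active cells.
Channel $\nu$ has a feature map $F_\nu$ and a weight $p_\nu$.
For $\nu\ne0$ it also has a set $J_\nu$ of channels whose effect it removes:
\[
\begin{array}{c|ccc}
\nu&F_\nu&p_\nu&J_\nu\\\hline
0&\phi&p&\\
k\ \ (1\le k<K)&A_k\phi&2^{-k}p&\{0,S,k+1,\dots,K\}\\
K&A_K\phi&2^{-K}p&\{0\}\\
S&\chi&N^{-1/3}p&\{0,1,\dots,K\}
\end{array}
\]
Put $\alpha_\nu(w)=s(F_\nu(w))$.
Let $\hG$ be the empirical distribution of $\{W_i:N/2<i\le N\}$.
All the maps $F_\nu$ are determined by the first $N/2$ units, so they are independent of $\hG$.
The stage runs as follows.
\begin{enumerate}
\item Set $r_{0,N}=\Lambda_N$, and $r_{\nu,N}=0$ for $\nu\ne0$.
\item For unit $n$, form the functions $h_{\nu,n}(w)=-p_\nu\,\alpha_\nu(w)^Ts(r_{\nu,n-1})$.
\item Treat the unit with probability $g_n=\rho+\sum_\nu h_{\nu,n}(W_n)$.
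\item Set $r_{0,n}=\Lambda_n$ and, for $\nu\ne0$,
\begin{equation}\label{eq_update}
r_{\nu,n}=r_{\nu,n-1}+(T_n-\rho)F_\nu(W_n)-\sum_{\mu\in J_\nu}\hG[h_{\mu,n}F_\nu].
\end{equation}
\item Return to step 2 until the stage ends.
\end{enumerate}
We always have $|g_n-\rho|\le3p$, so no assignment is deterministic.
The procedure uses neither $\Gamma$, nor $C_0$, nor the final sample size.
The update needs only the matrices $\hG[F_\nu\alpha_\mu^T]$, which are computed once per stage.

\subsection{Properties of the Multiscale Procedure}

\begin{theorem}\label{thm_balance}
If $\E\|X\|<\infty$, then under the multiscale procedure there is a constant $C$ with
\begin{equation}\label{eq_tail}
\sup_nP(\|\Lambda_n\|>3x)\le Cx^{-1/8}+C\,\E\min\{\|X\|,\|X\|^2/x\}\qquad(x\ge1).
\end{equation}
In particular $\Lambda_n=O_P(1)$.
Moreover, $\E|\Lambda_n(Y)|=o(n)$ for every integrable $Y$.
\end{theorem}

\begin{theorem}\label{thm_clt}
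If Condition \ref{cond} holds, then under the multiscale procedure $\Lambda_n(f)=o_P(\sqrt n)$ for every $f\in L^2(\Gamma)$.
For all square-integrable additional covariates $Y$ and $Z$,
\begin{equation}\label{eq_clt}
\frac1{\sqrt n}\sum_{i=1}^n\big[(T_i-\rho)Y_i+Z_i-\E Z\big]\xrightarrow{d}\mathcal N\big(0,\sigma_Y^2+\var Z\big).
\end{equation}
\end{theorem}

Condition \ref{cond} implies $\E\|X\|<\infty$.
Thus Theorems \ref{thm_necessary}, \ref{thm_balance} and \ref{thm_clt} combine into the main result.

\begin{theorem}\label{thm_main}
For every $\rho\in(0,1)$, every $\Gamma$ and every $\phi$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Condition \ref{cond} holds.
\item Some procedure, possibly depending on $\Gamma$, satisfies $\Lambda_n=O_P(1)$, and $\Lambda_n(Y)=O_P(\sqrt n)$ for every square-integrable function $Y$ of $X$.
\item The multiscale procedure satisfies $\Lambda_n=O_P(1)$, and \eqref{eq_clt} for all square-integrable $Y$ and $Z$.
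\end{enumerate}
\end{theorem}

\begin{remark}
By Theorem \ref{thm_variance}, the variance $\sigma_Y^2$ cannot be reduced.
By Theorems \ref{thm_first} and \ref{thm_balance}, the weaker goal of bounded imbalance with a vanishing average shift is attainable exactly when $\E\|X\|<\infty$.
\end{remark}

\begin{remark}
Let $R(1),R(0)$ be square-integrable potential outcomes, with centered versions $\bar R(1),\bar R(0)$.
Apply \eqref{eq_clt} to $Y=\bar R(1)/\rho+\bar R(0)/(1-\rho)$ and $Z=R(1)-R(0)$, and use Slutsky's theorem.
Under Condition \ref{cond}, the unadjusted difference in means is then root-$n$ asymptotically normal around $\E Z$, with variance
\[
\frac{\E\var(R(1)\mid W)}{\rho}+\frac{\E\var(R(0)\mid W)}{1-\rho}+\var\E[Z\mid W].
\]
This is the bound of \cite{Hahn}.
\end{remark}

\section{Discussion}\label{sec_discussion}

For two treatments, i.i.d.\ units and finitely many features, Theorem \ref{thm_main} identifies all distributions for which bounded imbalance is compatible with a centered root-$n$ limit for every square-integrable additional covariate.
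Knowledge of the distribution does not enlarge this class.

The positive results concern a new procedure, and they say nothing about the procedure of \cite{FM} outside its original assumptions.
We do not prove the bound $\E\Lambda_n(Y)=O(1)$ that \cite{FM} gives for its oracle procedure.
The scales and weights were chosen to simplify the proof, and we have not studied them numerically.
Finite-sample tuning, several treatments and a growing number of features remain to be investigated.

\appendix

\section{Proofs for the Framework}

\subsection{Proof of Theorem \ref{thm_drift}}

We decompose the path at its last visit to a ball, as in \cite{PR}.
Put $H=\E\min\{\zeta,\zeta^2/x\}$.
We may assume $H\le b/6$, since otherwise the bound exceeds one.
For $\|r\|\ge x$,
\[
\|r+z\|-\|r\|\le r^Tz/\|r\|+2\min\{\|z\|,\|z\|^2/x\}.
\]
Let $\Delta_i=\|r_i\|-\|r_{i-1}\|$, and let $t_l=2^lx$ for $l\ge0$.
We have $|\Delta_i|\le\zeta_i$ and $\E[\zeta\I(\zeta>t_l)]\le H$.
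Therefore, on $\{\|r_{i-1}\|\ge x\}$,
\[
\E[\Delta_i\I(\zeta_i\le t_l)\mid\F_{i-1}]\le-b+3H\le-b/2 .
\]
Let $\delta_{l,i}$ be $\Delta_i\I(\zeta_i\le t_l)$ minus its conditional mean given $\F_{i-1}$.
Fix $n$, and let window $l$ consist of the last $\min\{n,\lfloor8t_l/b\rfloor\}$ steps up to $n$.

Suppose $\|r_n\|>3x$.
Let $n-j$ be the last time before $n$ at which the norm is at most $x$, and let $l$ be minimal with $j\le8t_l/b$.
Either some $\zeta_i$ in window $l$ exceeds $t_l$, or
\[
\sum_{i=n-j+2}^n\delta_{l,i}>2x-t_l+(j-1)b/2\ge t_l .
\]
The last inequality is clear for $l=0$, and for $l\ge1$ it follows from $j>4t_l/b$.
In the second case, some partial sum of the $\delta_{l,i}$ from the start of window $l$ exceeds $t_l/2$ in absolute value.
A union bound and the Kolmogorov--Doob inequality give
\[
P(\|r_n\|>3x)\le\sum_{l\ge0}\frac{8t_l}{b}\Big\{P(\zeta>t_l)+\frac{4\E[\zeta^2\I(\zeta\le t_l)]}{t_l^2}\Big\}
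\le\frac{32}b\,\E\sum_{l\ge0}\min\{t_l,\zeta^2/t_l\}.
\]
Summing two geometric series bounds the last sum by $4\min\{\zeta,\zeta^2/x\}$.\qed

\subsection{Proof of Theorem \ref{thm_first}}

Both necessity results rest on the following inequality.
Put $\rho_*=\min\{\rho,1-\rho\}$.

\begin{lemma}\label{lem_flux}
Consider any procedure and any additional covariate $Y$.
If $P(|\Lambda_i(Y)|>M)\le\delta$ for all $i\le n$, then for every $R>0$,
\[
(1-\delta)\,\E\min\{(\rho_*|Y|-2M)_+,R\}\le\delta\big(\E\min\{|Y|,R\}+R/n\big).
\]
\end{lemma}

\begin{proof}
The function $\varphi(y)=\min\{(|y|-M)_+,R\}$ is $1$-Lipschitz.
If $|\Lambda_{i-1}(Y)|\le M$, the increment $\varphi(\Lambda_i(Y))-\varphi(\Lambda_{i-1}(Y))$ is at least $\min\{(\rho_*|Y_i|-2M)_+,R\}$, whichever treatment is assigned.
Otherwise it is at least $-\min\{|Y_i|,R\}$.
The variable $Y_i$ is independent of $\Lambda_{i-1}(Y)$.
Take expectations, sum over $i\le n$, and use $\E\varphi(\Lambda_n(Y))\le\delta R$.
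\end{proof}

To prove the theorem, let $Y$ be a coordinate of $X$ and let $\delta=\rho_*/4$.
One value of $M$ works for all $n$.
Let $n\to\infty$ in the lemma, and use $\min\{(\rho_*|Y|-2M)_+,R\}\ge\rho_*\min\{|Y|,R\}-2M$.
This gives $\E\min\{|Y|,R\}\le4M/\rho_*$ for every $R$.\qed

\section{Proofs for the Shift Problem}

\subsection{Proof of Theorem \ref{thm_necessary}}

By Theorem \ref{thm_first}, $\E\|X\|<\infty$.
Put $\delta=\rho_*/20$.

\medskip\noindent\textbf{Uniformity over additional covariates.}
We use the Banach--Steinhaus argument.
In the Hilbert space of square-integrable functions $Y$ of $X$, consider the sets
\[
\big\{Y:\ \sup\nolimits_iP(|\Lambda_i(Y)|>j\sqrt i)\le\delta/4\big\},\qquad j=1,2,\dots
\]
They cover the space by assumption.
They are closed, because each map $Y\mapsto\Lambda_i(Y)$ is continuous in probability.
By Baire's theorem, one of them contains a ball.
Taking differences and rescaling, we obtain $D\ge1$ such that, for all $i$ and $Y$,
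\begin{equation}\label{eq_uniform}
P\big(|\Lambda_i(Y)|>D\sqrt{i\,\E Y^2}\big)\le\delta/2,\qquad P(\|\Lambda_i\|>D)\le\delta/2 .
\end{equation}
The second inequality holds after enlarging $D$.

\medskip\noindent\textbf{Large observations must offset each other.}
Fix a unit vector $v$ and put $z=|v^TX|$.
If $z=0$ almost surely, there is nothing to prove in this direction.
Otherwise, for $t\ge1$ and $L\ge1$, put
\[
\eta=\E\min\{z^2,t^2\}\in(0,t^2],\qquad n=\lceil L^2t^2/\eta\rceil\le2L^2t^2/\eta .
\]
Let $Y=v^TX\,\I(z>t)=v^TX-v^TX\,\I(z\le t)$.
By \eqref{eq_uniform} and $D(1+\sqrt{n\eta})\le3DLt$, we have $P(|\Lambda_i(Y)|>3DLt)\le\delta$ for all $i\le n$.
Apply Lemma \ref{lem_flux} with $R=L^2t$.
Since $R/n\le\eta/t$, it gives
\begin{equation}\label{eq_flux}
(1-\delta)\,\E\min\{(\rho_*z-6DLt)_+,L^2t\}
\le\delta\,\E\big[\min\{z,L^2t\}\I(z>t)+\min\{z^2/t,t\}\big].
\end{equation}

\medskip\noindent\textbf{Integration over scales.}
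Fix $t_0\ge1$ and put $H=\E\min\{z,z^2/t_0\}<\infty$.
Integrate \eqref{eq_flux} against $dt/t$ over $[t_0,\infty)$.
On the right, the first term integrates to at most $(1+2\log L)z\,\I(z>t_0)$, and the second to at most $2\min\{z,z^2/t_0\}$.

On the left, suppose $L>12D/\rho_*$ and $z\ge L^2t_0$.
The interval $[z/L^2,\rho_*z/(12DL)]$ lies in $[t_0,\infty)$, and the minimum is at least $\rho_*z/2$ on it.
Hence
\[
\E[z\,\I(z\ge L^2t_0)]\le\frac{2\delta(3+2\log L)}{(1-\delta)\rho_*\log\{\rho_*L/(12D)\}}\,H .
\]
As $L\to\infty$, the coefficient tends to $1/\{5(1-\delta)\}<1/2$.
Fix $L$ for which it is at most $1/2$.
This $L$ does not depend on $v$ or $t_0$.
Then
\[
H\le\E[z\,\I(z\ge L^2t_0)]+L^2t_0\,Q(v/t_0)\le H/2+L^2t_0\,Q(v/t_0).
\]
Thus $H/t_0\le2L^2Q(v/t_0)$, which is \eqref{eq_cond} at $u=v/t_0$.\qed

\subsection{Proof of Theorem \ref{thm_variance}}

Write $Y=f(W)+\varepsilon$ with $\E[\varepsilon\mid W]=0$, and put $v(W)=\E[\varepsilon^2\mid W]$.
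Given all the $W_i$ and $U_i$, the assignments are fixed and the $\varepsilon_i$ are independent and centered.
The identity
\begin{equation}\label{eq_square}
(T_i-\rho)^2=\rho(1-\rho)+(1-2\rho)(T_i-\rho)
\end{equation}
shows that $n^{-1}\sum_{i\le n}(T_i-\rho)^2v(W_i)\to\sigma_Y^2$ in probability.
For each $\eta>0$, the conditional Lindeberg sum has mean at most $\E[\varepsilon^2\I(|\varepsilon|>\eta\sqrt n)]\to0$.
The Lindeberg--Feller theorem, applied conditionally, gives
\[
\E e^{\mathrm{i}t\Lambda_n(Y)/\sqrt n}=e^{-t^2\sigma_Y^2/2}\,\E e^{\mathrm{i}t\Lambda_n(f)/\sqrt n}+o(1).
\]
The claim follows from L\'evy's continuity theorem.\qed

\section{Additional Lemmas on the Scaling Matrices}

From now on we assume that the support of $X$ spans $\R^d$.
This loses nothing.
Each $A(\tau)$ preserves the span, so the procedure and Condition \ref{cond} are unchanged when $\phi$ is written in an orthonormal basis of it.
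If $X=0$ almost surely, the channels $0,\dots,K$ vanish and only the arguments for channel $S$ are needed.

Constants may depend on $\Gamma,\phi,\rho,p$, the partitions and a fixed additional covariate.
They never depend on $m$, $n$, $\tau$ or the channel.
For a family of random variables or vectors $\xi$ and positive numbers $a$ carrying such indices, write
\[
\xi\prec a\qquad\text{if}\qquad\sup\E\|\xi/a\|^c<\infty\ \text{ for some }c\in(0,1],
\]
where the supremum is over all the indices.
We use four rules.
In them $t$, $\epsilon$ and $\eta$ are fixed positive numbers and $\mathcal H$ is a $\sigma$-field.
\begin{enumerate}[label=(R\arabic*)]
\item If $\xi\prec a$ and $\xi'\prec a'$, then $\xi+\xi'\prec a+a'$, $\xi\xi'\prec aa'$ and $|\xi|^t\prec a^t$.
If $\xi_j\prec a$, then $\sum_{j\ge1}2^{-j}|\xi_j|\prec a$.
\item If $\xi\ge0$ and $\E[\xi\mid\mathcal H]\prec a$, then $\xi\prec a$.
\item If $\xi\prec a^{-\epsilon}$, then $\I(|\xi|>\eta)\prec a^{-t}$.
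\item If $\xi\ge0$, $P(\xi>3x\mid\mathcal H)\le\Xi x^{-\epsilon}$ for all $x\ge1$, and $\Xi\prec a$ with $a\ge1$, then $\xi\prec a^{1/\epsilon}$.
\end{enumerate}
Rule (R1) follows from the Cauchy--Schwarz inequality and the subadditivity of $x^c$, and we use it without comment.
Rule (R2) is Jensen's inequality.
Rule (R3) follows from $\I(|\xi|>\eta)\le|\xi/\eta|^{t/\epsilon}$.
For (R4), integration gives $\E[\xi^{\epsilon/2}\mid\mathcal H]\le C(1+\Xi)^{1/2}$, and (R2) applies.

The first lemma is a self-improvement argument of the kind due to Gehring (\cite{Gehring}).

\begin{lemma}\label{lem_improve}
Assume Condition \ref{cond}.
Put $q=1+1/(6C_0)$, $C_1=2C_0+2$ and $\psi(z)=\min\{z^2,z^q\}$ for $z\ge0$.
For $\|u\|\le1$ and $t\ge1$,
\[
\E\psi(|u^TX|)\le C_1Q(u),\qquad Q(u/t)\le C_1t^{-q}Q(u).
\]
In particular $\E\|X\|^q<\infty$.
\end{lemma}

\begin{proof}
Let $z=|u^TX|$ and $\epsilon=q-1$.
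The condition at $u/t$ gives $\E[z\I(z>t)]\le C_0\E\min\{t,z^2/t\}$.
Multiply by $\epsilon t^{\epsilon-1}$ and integrate over $[1,L]$.
The integral $\int_1^L\min\{t,z^2/t\}t^{\epsilon-1}dt$ is at most $3z^2$ for $z\le1$, and at most $3z\min\{z,L\}^\epsilon$ for $z>1$.
With $H_L=\E[z\min\{z,L\}^\epsilon\I(z>1)]<\infty$, we obtain
\[
H_L-\E[z\I(z>1)]\le3\epsilon C_0\{H_L+Q(u)\}=\tfrac12\{H_L+Q(u)\}.
\]
Hence $H_L\le(2C_0+1)Q(u)$.
Letting $L\to\infty$ proves the first bound.
The second follows from $\min\{1,z^2/t^2\}\le t^{-q}\psi(z)$.
\end{proof}

Throughout, $\kappa=1-1/q\in(0,1/7]$.

\begin{lemma}\label{lem_leverage}
Without any moment assumption, $\E\,\Gamma[\|s(A(\tau)\phi)\|^2]\le2d/\tau$.
Also $\|A(\tau)\|\to0$ almost surely as $\tau\to\infty$.
\end{lemma}

\begin{proof}
Let $j=\lfloor\tau\rfloor$ and $y=X_{j+1}^TV(j)^{-1}X_{j+1}$.
The expectation in question is $\E\min\{1,y\}$.
The standard leave-one-out identity gives
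\[
\min\{1,y\}\le2y/(1+y)=2X_{j+1}^TV(j+1)^{-1}X_{j+1}.
\]
The $j+1$ variables $X_i^TV(j+1)^{-1}X_i$ are exchangeable and their sum is at most $d$, which proves the bound.
For large $L$, the matrix $\E[XX^T\I(\|X\|\le L)]$ is positive definite.
The strong law then gives the second claim.
\end{proof}

\begin{lemma}\label{lem_gram}
Assume Condition \ref{cond}.
Let $F=A(\tau)\phi$, and let $B=\Gamma[Fs(F)^T]$, a symmetric positive definite matrix.
For $1\le\tau'\le\tau$,
\begin{gather*}
\Gamma[\psi(\|F\|)]\prec\tau^{-1},\qquad \Gamma[\|F\|]\prec\tau^{-1/2},\qquad \|B\|\prec\tau^{-1},\qquad \|B^{-1}\|\prec\tau,\\
\|A(\tau')A(\tau)^{-1}\|\prec(\tau/\tau')^{1/q},\qquad \|A(\tau)^{-1}\|\prec\tau^{1/q}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $Q_+(\tau)$ and $Q_-(\tau)$ be the maximum and minimum of $Q$ on the ellipsoid $\{u:u^TV(\tau)u=1\}$, which lies in the unit ball.
Since $Q_+(\tau)\le\Gamma[\|s(F)\|^2]$, Lemma \ref{lem_leverage} gives $Q_+(\tau)\prec1/\tau$.

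To bound $Q_-$, fix $t\ge1$ and consider $\mathcal K=\{u:\|u\|\le1,\ Q(u)\le1/(t\tau)\}$.
This set is deterministic and compact, with nonempty interior.
Choose $u_1,\dots,u_d\in\mathcal K$ with maximal absolute determinant, as in the construction of a barycentric spanner (\cite{AK}).
By Cramer's rule, each point of $\mathcal K$ is a combination of the $u_j$ with coefficients in $[-1,1]$.
So if the ellipsoid meets $\mathcal K$, then $u_j^TV(\tau)u_j\ge d^{-2}$ for some $j$.
By \eqref{eq_Qlower},
\[
\E\min\{1,u_j^TV(\tau)u_j\}\le\|u_j\|^2+\tau Q(u_j)\le(1+c_0^{-1})/t .
\]
Thus $P(Q_-(\tau)\le1/(t\tau))\le C/t$, and $1/Q_-(\tau)\prec\tau$.

Put $\Psi=\Gamma[\psi(\|F\|)]$.
Lemma \ref{lem_improve}, applied to each coordinate of $F$, gives $\Psi\le d^2C_1Q_+(\tau)\prec1/\tau$.
Moreover, $\Gamma[\|F\|]\le\Psi^{1/2}+\Psi$ and $\|B\|\le\Psi$.
For a unit vector $v$ and $L\ge1$, splitting at $\|F\|=L$ gives
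\[
Q_-(\tau)\le\Gamma[\min\{1,(v^TF)^2\}]\le L\,v^TBv+\Psi/L .
\]
Take $L=2\Psi/Q_-(\tau)\ge2$.
Then $\|B^{-1}\|\le4\Psi/Q_-(\tau)^2\prec\tau$.

Finally, suppose $\|u\|\le1$ and $t=\|A(\tau)^{-1}u\|\ge1$.
Then $u/t$ lies on the ellipsoid, so Lemma \ref{lem_improve} gives $t^q\le C_1Q(u)/Q_-(\tau)$.
For unit vectors $v$, apply this to $u=A(\tau')v$, where $Q(u)\le Q_+(\tau')$, and to $u=v$, where $Q(u)\le1$.
The matrices $A(\cdot)$ are symmetric, so the last two bounds follow.
\end{proof}

\section{Proof of Theorem \ref{thm_balance}}

Put $B_\nu=\Gamma[F_\nu\alpha_\nu^T]$, and let $\lambda_\nu$ be its smallest eigenvalue.
The matrix $B_0$ is deterministic and positive definite.
For every channel,
\begin{equation}\label{eq_own}
\Gamma[h_{\nu,n}F_\nu]=-p_\nu B_\nu\,s(r_{\nu,n-1}).
\end{equation}

\medskip\noindent\textbf{Boundedness.}
Let $\gamma_m(w)=\|\alpha_K(w)\|+N^{-1/3}\le2$.
Since $\|A(\tau)\phi(w)\|$ is nonincreasing in $\tau$, the function $\gamma_m$ is nonincreasing in $m$, and $\sum_{\nu\ne0}|h_{\nu,n}|\le\gamma_m$ during stage $m$.
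Lemma \ref{lem_leverage} gives $\E\,\Gamma[\gamma_m]\le CN^{-1/4}$.

Let $b=\min\{1,p\lambda_0/2\}$, and choose $L$ with $2\E[\|X\|\I(\|X\|>L)]\le b/2$.
The event $\{L\Gamma[\gamma_m]\le b/2\}$ belongs to $\F_N$, and its complement has probability at most $CN^{-1/4}$.
On this event $\Gamma[\gamma_{m'}\|\phi\|]\le b$ for all $m'\ge m$.
By \eqref{eq_own}, the sequence $(\Lambda_n)_{n\ge N}$ then satisfies the hypothesis of Theorem \ref{thm_drift} given $\F_N$, with $\zeta_n=\|X_n\|$.
Bounding $P(\|\Lambda_N\|>x)$ by Markov's inequality, we obtain
\[
P(\|\Lambda_n\|>3x)\le CN^{-1/4}+\frac{N\E\|X\|}x+\frac{128}b\,\E\min\{\|X\|,\|X\|^2/x\}.
\]
For $n<N$ the middle term alone is a bound.
For $x\ge256$, choose $m$ with $\sqrt x/2<N\le\sqrt x$.
This proves \eqref{eq_tail}, after enlarging $C$ to cover $x<256$.

\medskip\noindent\textbf{Average shift.}
We subtract a linear function of $X$ so that channel $0$ has no mean effect, as in the proof of \cite[Theorem 3.2]{TZ}.
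Let $u=B_0^{-1}\E[s(X)Y]$, $Y^\circ=Y-u^TX$ and $f(W)=\E[Y^\circ\mid W]$.
Then $\Gamma[\alpha_0f]=0$.
During stage $m$,
\[
\big|\E[(T_n-\rho)Y_n^\circ\mid\F_{n-1}]\big|\le\Gamma[\gamma_m|f|].
\]
The right side tends to zero in mean, because $\gamma_m\le2$ and $\E\,\Gamma[\gamma_m]\to0$.
By truncation at any level $L$, the martingale part of $\Lambda_n(Y^\circ)$ has $L^1$ norm at most $L\sqrt n+2n\E[|Y^\circ|\I(|Y^\circ|>L)]$.
Hence $\E|\Lambda_n(Y^\circ)|=o(n)$.
Finally, $\|\Lambda_n\|/n$ tends to zero in probability and is dominated by the uniformly integrable averages $n^{-1}\sum_{i\le n}\|X_i\|$.
So $\E|u^T\Lambda_n|=o(n)$ as well.\qed

\section{Central Limit Theorem}

Assume Condition \ref{cond}.
By \eqref{eq_tail} and $\E\|X\|^q<\infty$, we have $\Lambda_n\prec1$.
We work within stage $m$, with $N<n\le2N$, and write $\tG=\hG-\Gamma$ and $\widehat B_\nu=\hG[F_\nu\alpha_\nu^T]$.
The total adjustment made by channel $\nu$ is
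\[
G_\nu=\sum_{N<i\le n}h_{\nu,i}=\alpha_\nu^T\beta_\nu,\qquad
\beta_\nu=-p_\nu\sum_{N\le i<n}s(r_{\nu,i}),\qquad \|\beta_\nu\|\le p_\nu N .
\]
We omit the index $n$ from $G_\nu$, $\beta_\nu$ and $r_\nu$.
Put $\Lambda_{N,n}(f)=\sum_{N<i\le n}(T_i-\rho)f(W_i)$.
For an $\F_N$-measurable $f\in L^2(\Gamma)$,
\begin{equation}\label{eq_doob}
\Lambda_{N,n}(f)=M_n(f)+\sum_\nu\Gamma[G_\nu f],\qquad \E[M_n(f)^2\mid\F_N]\le N\|f\|_2^2 ,
\end{equation}
where $M_n(f)$ is a martingale given $\F_N$ and is linear in $f$.
For $\nu\ne0$, the update \eqref{eq_update} gives
\begin{align}
r_\nu&=\Lambda_{N,n}(F_\nu)-\sum_{\mu\in J_\nu}\hG[G_\mu F_\nu],\label{eq_account}\\
\E[r_{\nu,n}-r_{\nu,n-1}\mid\F_{n-1}]&=\sum_{\mu\notin J_\nu}\Gamma[h_{\mu,n}F_\nu]-\sum_{\mu\in J_\nu}\tG[h_{\mu,n}F_\nu].\label{eq_mean}
\end{align}

We first bound the vectors $r_\nu$.
Differences of these vectors determine the $\beta_\nu$, which we bound next.
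We then substitute the bounds into \eqref{eq_doob}.

\subsection{Negative Feedback in the Scale Channels}

\begin{lemma}\label{lem_estimation}
For $1\le k\le K$ and every channel $\mu$, we have $\|\tG[F_k\alpha_\mu^T]\|\prec\ell_k^{-\kappa}/\tau_k$.
Also $\|\widehat B_0-B_0\|\prec N^{-\kappa}$.
\end{lemma}

\begin{proof}
Let $\Psi_k=\Gamma[\psi(\|F_k\|)]$, and split at $\|F_k\|=t\ge1$.
Bound the lower part by its variance in the Frobenius norm, and the upper part by its mean.
Since $\|\alpha_\mu\|\le1$,
\[
\E\big[\|\tG[F_k\alpha_\mu^T]\|\mid\F_{N/2}\big]\le(2t^{2-q}\Psi_k/N)^{1/2}+2t^{1-q}\Psi_k .
\]
For $k\ge1$, take $t=\ell_k^{1/q}$ and use $\Psi_k\prec1/\tau_k$, $N=\ell_k\tau_k$ and (R2).
For $k=0$, the number $\Psi_0$ is a finite constant, and we take $t=N^{1/q}$.
\end{proof}

\begin{lemma}\label{lem_scale}
There are events $\G_k\in\F_N$, $1\le k\le K$, on which $\|\widehat B_k^{-1}\|\le2/\lambda_k$, such that
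\[
\I(\G_k^c)\prec\ell_k^{-2},\qquad \|r_k\|\,\I(\G_k)\prec2^{k/(q-1)}.
\]
\end{lemma}

\begin{proof}
For $1\le j<k$ we have $F_k=A_kA_j^{-1}F_j$.
By \eqref{eq_own} and \eqref{eq_mean}, the conditional mean increment of $r_k$ differs from $-p_kB_ks(r_{k,n-1})$ by a vector of norm at most
\[
e_k=\sum_\mu p_\mu\|\tG[F_k\alpha_\mu^T]\|+\sum_{1\le j<k}p_j\|A_kA_j^{-1}\|\,\|B_j\|+\I(k=K)\,p_S\Gamma[\|F_K\|].
\]
The first sum runs over all channels, and $e_k$ is $\F_N$-measurable.
By Lemma \ref{lem_estimation}, that sum is $\prec\ell_k^{-\kappa}/\tau_k$.
For $j<k$, \eqref{eq_scales} gives $\tau_j/\tau_k\ge\ell_k^{1/2}$.
Lemma \ref{lem_gram} then yields
\[
\|A_kA_j^{-1}\|\,\|B_j\|\prec\frac{(\tau_j/\tau_k)^{1/q}}{\tau_j}=\frac{(\tau_k/\tau_j)^\kappa}{\tau_k}\le\frac{\ell_k^{-\kappa/2}}{\tau_k}.
\]
The last term of $e_K$ is $\prec N^{-1/3-1/4}=\ell_K^{-1/6}/\tau_K$.
Hence $e_k\prec\ell_k^{-\kappa/2}/\tau_k$.
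Since $1/\lambda_k\prec\tau_k$ and $2^k\le2\log_2\ell_k$, we obtain $e_k/(p_k\lambda_k)\prec\ell_k^{-\kappa/4}$.

Let $\G_k=\{e_k\le p_k\lambda_k/2\}$.
Rule (R3) gives the bound on $\I(\G_k^c)$.
On $\G_k$, the term $\mu=k$ of $e_k$ shows that $\|\widehat B_k-B_k\|\le\lambda_k/2$, so $\|\widehat B_k^{-1}\|\le2/\lambda_k$.

On $\G_k$, apply Theorem \ref{thm_drift} given $\F_N$, with
\[
b=\min\{1,p_k\lambda_k/2\},\qquad \zeta_n=\|F_k(W_n)\|+\hG[\|F_k\|].
\]
We have $\min\{z,z^2/x\}\le x^{1-q}\psi(z)$ for $x\ge1$, and $\psi(y+z)\le4\psi(y)+4z^2$.
Therefore
\[
P\big(\|r_k\|\I(\G_k)>3x\mid\F_N\big)\le\Xi\,x^{1-q},\qquad \Xi=\frac{512}{b}\big\{\Psi_k+(\hG[\|F_k\|])^2\big\}.
\]
Lemma \ref{lem_gram} and (R2) give $\hG[\|F_k\|]\prec\tau_k^{-1/2}$.
Also $1/b\prec2^k\tau_k$.
Thus $\Xi\prec2^k$, and (R4) completes the proof.
\end{proof}

\subsection{The Strata Channel}

Let $\Pi$ be the orthogonal projection in $L^2(\Gamma)$ onto the span of the indicators of the active cells.
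It is $\F_{N/2}$-measurable.

\begin{lemma}\label{lem_strata}
\begin{enumerate}[label=(\roman*)]
\item For fixed $f\in L^2(\Gamma)$, $\E\|f-\Pi f\|_2^2\to0$ as $m\to\infty$.
\item For $\F_{N/2}$-measurable $f\in L^2(\Gamma)$,
\begin{equation}\label{eq_strata}
\Gamma[G_Sf]=-M_n(\Pi f)+R_n(f)+\sum_{k=0}^K\beta_k^T\tG[\alpha_k\Pi f],
\end{equation}
where $|R_n(f)|\le\xi\|f\|_2$ for a variable $\xi\prec m^3N^{1/3}$ that does not depend on $f$.
\item $\hG[G_SF_K]\prec N^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The conditional expectation of $f$ given $\mathcal P_m$ converges to $f$ in $L^2(\Gamma)$, and it agrees with $\Pi f$ on the active cells.
The inactive cells have expected total mass
\[
\sum_{D\in\mathcal P_m}\Gamma(D)(1-\Gamma(D))^m\le|\mathcal P_m|/m\to0 .
\]
So the integral of $f^2$ over them tends to zero in mean.

(ii) We have $\alpha_S=\chi$, and $B_S$ is diagonal with the masses of the active cells as entries.
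A cell $D$ is active with probability at most $m\Gamma(D)$.
Hence $\E[1/\lambda_S]\le m|\mathcal P_m|\le Cm^2$.
By \eqref{eq_mean}, the conditional mean increment of $r_S$ differs from $-p_SB_Ss(r_{S,n-1})$ by a vector of norm at most
\[
e_S=\sum_{k=0}^Kp_k\|\tG[\chi\alpha_k^T]\|,\qquad\text{where}\quad\E e_S\le\sqrt{2/N}.
\]
Thus $e_S/(p_S\lambda_S)\prec N^{-1/7}$.
By (R3), the event $\G_S=\{e_S\le p_S\lambda_S/2\}$ satisfies $\I(\G_S^c)\prec1/N$.
Off this event, use $\|r_S\|\le2N$.
On it, use Theorem \ref{thm_drift} with $\zeta=2$ and $b=p_S\lambda_S/2$, and then (R4) with $\epsilon=1$.
Together these give $r_S\prec m^2N^{1/3}$.

Write $\Pi f=u^T\chi$, so that $\|u\|\le\lambda_S^{-1/2}\|f\|_2$.
Put $R_n(f)=u^Tr_S$ and $\xi=\lambda_S^{-1/2}\|r_S\|$.
By \eqref{eq_account} and \eqref{eq_doob},
\[
R_n(f)=M_n(\Pi f)+\Gamma[G_S\Pi f]-\sum_{k=0}^K\tG[G_k\Pi f].
\]
Since $G_S$ lies in the range of $\Pi$, we have $\Gamma[G_S\Pi f]=\Gamma[G_Sf]$.
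This proves \eqref{eq_strata}.

(iii) If $\|f\|_2\le1$, then $\E\|\tG[\alpha_k\Pi f]\|\le\sqrt{2/N}$.
With $\|\beta_k\|\le p_kN$, equation \eqref{eq_strata} gives $\Gamma[G_Sf]\prec\sqrt N$.
Apply this to the normalized coordinates of $\alpha_K$.
Their norms before normalization are $\prec\tau_K^{-1/2}$ by Lemma \ref{lem_leverage}, so $\Gamma[G_S\alpha_K]\prec N^{1/4}$.
Since $\|F_K-\alpha_K\|\le\psi(\|F_K\|)$,
\[
\big\|\hG[G_SF_K]-\Gamma[G_S\alpha_K]\big\|\le\|\beta_S\|\big\{\Psi_K+\|\tG[F_K\alpha_S^T]\|\big\}\prec N^{2/3}/\tau_K=N^{1/6}.\qedhere
\]
\end{proof}

\subsection{Size of the Total Adjustments}

\begin{lemma}\label{lem_beta}
Let $\omega_k=2^{-k}$ for $1\le k<K$, and let $\omega_K=1$.
Then
\[
\beta_k\prec\omega_k\sqrt{N\tau_k}\quad(1\le k\le K),\qquad \beta_0\prec N^{1/2-\kappa/4}.
\]
\end{lemma}

\begin{proof}
The trivial bound $\|\beta_k\|\le N=\ell_k^{1/2}\sqrt{N\tau_k}$ settles $k=1$, because $\ell_1<4$.
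For $k\ge2$ it also settles the contribution of the event $(\G_k\cap\G_{k-1})^c$, whose indicator is $\prec\ell_k^{-1}$.

For $k\ge2$, subtracting two instances of \eqref{eq_account} gives
\[
\widehat B_k\beta_k=r_k-A_kA_{k-1}^{-1}r_{k-1}-\I(k=K)\,\hG[G_SF_K].
\]
We have $\tau_{k-1}/\tau_k=\ell_k^{1/2}$.
By Lemmas \ref{lem_gram} and \ref{lem_scale}, the contribution of the first two terms to $\|\beta_k\|\I(\G_k\cap\G_{k-1})$ is
\[
\prec\tau_k\,\ell_k^{1/(2q)}\,2^{k/(q-1)}=\sqrt{N\tau_k}\;\ell_k^{-\kappa/2}\,2^{k/(q-1)}\le C2^{-k}\sqrt{N\tau_k},
\]
where the last step uses \eqref{eq_scales}.
By Lemma \ref{lem_strata}(iii), the contribution of the third term is $\prec\tau_KN^{1/4}=\sqrt{N\tau_K}$.

For channel $0$, equation \eqref{eq_account} with $\nu=K$ gives
\[
\widehat B_0\beta_0=\Lambda_n-\Lambda_N-A_K^{-1}r_K .
\]
Let $\G_0=\G_K\cap\{\|\widehat B_0-B_0\|\le\lambda_0/2\}$.
We have $\Lambda_n\prec1$, $\|A_K^{-1}\|\prec N^{1/2-\kappa/2}$ and $2^K\le m$.
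Hence
\[
\|\beta_0\|\I(\G_0)\prec N^{1/2-\kappa/2}m^{1/(q-1)}\le CN^{1/2-\kappa/4}.
\]
Lemmas \ref{lem_estimation} and \ref{lem_scale} and (R3) give $\I(\G_0^c)\prec1/N$, so $\|\beta_0\|\I(\G_0^c)\prec1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_clt}}

\noindent\textbf{Removing the linear part.}
Let $\mathcal D$ be the space of $f\in L^2(\Gamma)$ that vanish on $\{\|\phi\|>L\}$ for some $L$ and satisfy $\Gamma[f\phi]=0$.
A function orthogonal to $\mathcal D$ equals some $u_L^T\phi$ almost everywhere on each set $\{\|\phi\|\le L\}$.
For large $L$ the vector $u_L$ is unique, and so it does not depend on $L$.
Thus every element of $L^2(\Gamma)$ is the sum of a function $u^T\phi$ and an element of the closure $\overline{\mathcal D}$.
Since $u^T\Lambda_n=O_P(1)$, it suffices to prove $\Lambda_n(f)=o_P(\sqrt n)$ for a fixed $f\in\overline{\mathcal D}$.

Put $\vartheta(\tau,f)=\sqrt\tau\,\|\Gamma[s(A(\tau)\phi)f]\|$, which is a seminorm in $f$.
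Lemma \ref{lem_leverage} gives $\E\vartheta(\tau,f)^2\le2d\|f\|_2^2$.
For $f\in\mathcal D$ we have $\vartheta(\tau,f)=0$ as soon as $\|A(\tau)\|L\le1$, and this eventually holds almost surely.
By uniform integrability, and then by approximation,
\begin{equation}\label{eq_weak}
\E\vartheta(\tau,f)\to0\quad\text{as }\tau\to\infty,\qquad\text{for every }f\in\overline{\mathcal D}.
\end{equation}

\medskip\noindent\textbf{One stage.}
Substituting \eqref{eq_strata} into \eqref{eq_doob} writes $\Lambda_{N,n}(f)$ as the sum of five terms:
\begin{enumerate}
\item $M_n(f-\Pi f)$;
\item $R_n(f)$;
\item $\beta_0^T\big(\Gamma[\alpha_0f]+\tG[\alpha_0\Pi f]\big)$;
\item $\sum_{k=1}^K\beta_k^T\Gamma[\alpha_kf]$;
\item $\sum_{k=1}^K\beta_k^T\tG[\alpha_k\Pi f]$.
\end{enumerate}
Call a term $\xi$ negligible if $\max_{N<n\le2N}\E|\xi/\sqrt N|^c\to0$ as $m\to\infty$, for some $c\in(0,1]$.

Term 1 is negligible by \eqref{eq_doob} and Lemma \ref{lem_strata}(i).
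Term 2 is negligible by Lemma \ref{lem_strata}(ii).
In term 3 the bracket is bounded in $L^1$, so Lemma \ref{lem_beta} makes that term negligible.

The absolute value of term 4, divided by $\sqrt N$, is at most $\sum_k\omega_k\xi_k\vartheta(\tau_k,f)$, where $\xi_k\prec1$ by Lemma \ref{lem_beta}.
For small $c\le1/2$, its $c$th moment is at most
\[
\sum_{k=1}^K\omega_k^c\,(\E\xi_k^{2c})^{1/2}\,(\E\vartheta(\tau_k,f))^c\le C\sup_{\tau\ge\sqrt N}(\E\vartheta(\tau,f))^c .
\]
This tends to zero by \eqref{eq_weak}.

For term 5, use $\|\beta_k\|\le p_kN$ and $\|\alpha_k\|\le\|\alpha_K\|$, and compute the variance given $\F_{N/2}$.
The mean absolute value of the term is at most
\[
\sqrt{2N}\,\big(\E\,\Gamma[\|\alpha_K\|^2(\Pi f)^2]\big)^{1/2}
\le2\sqrt N\,\big(\E\|f-\Pi f\|_2^2+\E\,\Gamma[\|\alpha_K\|^2f^2]\big)^{1/2}.
\]
This is $o(\sqrt N)$ by Lemma \ref{lem_strata}(i), Lemma \ref{lem_leverage} and dominated convergence.

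\medskip\noindent\textbf{Summing over stages.}
We have found $c\in(0,1]$ and $\epsilon_m\to0$ such that $\E|\Lambda_{N,n}(f)|^c\le\epsilon_mN^{c/2}$ throughout stage $m$.
Therefore
\[
\E\big|\Lambda_n(f)/\sqrt n\big|^c\le n^{-c/2}\,\E|\Lambda_{16}(f)|^c+\sum_{m\ge4:\,2^m<n}\epsilon_m(2^m/n)^{c/2}\to0 .
\]
This proves the first assertion of the theorem.

\medskip\noindent\textbf{Asymptotic normality.}
Write $Y=f(W)+\varepsilon$ with $\E[\varepsilon\mid W]=0$, and put $\bar Z=Z-\E Z$.
Since $\Lambda_n(f)=o_P(\sqrt n)$, it remains to treat the martingale differences $\xi_i=(T_i-\rho)\varepsilon_i+\bar Z_i$.
By \eqref{eq_square},
\[
\xi_i^2=\rho(1-\rho)\varepsilon_i^2+\bar Z_i^2+(T_i-\rho)\{(1-2\rho)\varepsilon_i^2+2\varepsilon_i\bar Z_i\}.
\]
The law of large numbers and Theorem \ref{thm_balance} give $n^{-1}\sum_{i\le n}\xi_i^2\to\sigma_Y^2+\var Z$ in probability.
The $|\xi_i|$ are dominated by the i.i.d.\ square-integrable variables $|\varepsilon_i|+|\bar Z_i|$, so $n^{-1}\E\max_{i\le n}\xi_i^2\to0$.
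By \cite[Theorem 3.2]{HallHeyde}, for martingale differences with these two properties, $n^{-1/2}\sum_{i\le n}\xi_i$ converges in distribution to the centered normal law with that limiting variance.
This is \eqref{eq_clt}.\qed

\end{document}
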